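# Uniform sparse recovery beyond basis pursuit for Gaussian matrices with a Hessian-guided hard thresholding algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-type variants of hard thresholding are designed to recover more signals, yet their standard restricted isometry guarantees stay inside the range where basis pursuit already succeeds. We show that this range can be exceeded for Gaussian matrices, at every fixed undersampling ratio. Let $A$ be an $m\times N$ Gaussian matrix with $\alpha\le m/N\le1-\alpha$, and let $s_{\rm BP}(A)$ be the largest $s$ for which basis pursuit recovers all $s$-sparse signals. We propose an algorithm that combines linear programming with hard thresholding along low-curvature directions of a reduced Hessian. For some $\epsilon=\epsilon(\alpha)>0$ and with probability exponentially close to one, it stably recovers every signal with at most $(1+\epsilon)s_{\rm BP}(A)$ nonzero entries. Nothing is assumed about supports, signs or magnitudes. The algorithm solves two eigenvalue problems and a number of linear programs that depends only on $\alpha$. The constant $\epsilon$ is small and is not computed.

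*2020 Mathematics Subject Classification.* Primary 94A12; Secondary 60B20, 90C05.

*Keywords.* Compressed sensing; hard thresholding; reduced Hessian; null space property; strong threshold.

## 1. Introduction

Compressed sensing seeks to reconstruct a sparse or nearly sparse signal $x\in\mathbb R^N$ from
$$y=Ax+e,\tag{1}$$
where $A\in\mathbb R^{m\times N}$, $m<N$, and $e$ is noise. The benchmark method is basis pursuit (BP), which minimizes $\|z\|_1$ subject to $Az=y$. We write $s_{\rm BP}(A)$ for the largest $s$ such that every $s$-sparse $x$ is the unique BP solution for $y=Ax$. This is the *strong threshold* of BP. For Gaussian matrices with $m$ proportional to $N$, it is also proportional to $N$, and explicit lower bounds were given by Donoho [7] and Stojnic [19]. As $m/N$ approaches one, the recoverable fraction approaches about $0.239$ [9, 13].

Hard thresholding algorithms are the main alternative to BP. Hard thresholding pursuit [10] moves along the negative gradient of $\frac12\|y-Ax\|_2^2$, keeps the $s$ largest entries, and refits on their support. Later variants bring in the Hessian $A^TA$. Meng and Zhao [17] used a regularized Newton direction. Xie and Wang [23] used the quasi-Newton direction
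$$(2I-A^TA)A^T(y-Ax)$$
and proved recovery under the restricted isometry condition $\delta_{3s}<0.2952$. Their analysis needs $\|A\|_2<1$, and they leave this restriction for future study. It is a serious one, since it gives $m>\|A\|_F^2\ge(1-\delta_1)N>0.7N$.

The purpose of such variants is to recover more signals. However, the conditions in [10, 17, 23] all imply $\delta_{3s}<\sqrt{2/3}$, under which BP succeeds as well [3]. This leads to the following question.

*Can hard thresholding with second-order information recover all signals of some sparsity larger than $s_{\rm BP}(A)$, on standard matrices and at an arbitrary undersampling ratio?*

Several improvements on BP are known in other senses. Khajehnejad, Xu, Avestimehr and Hassibi [15], whose work is closest to ours, showed that two-step reweighted BP strictly improves the *weak* threshold for Gaussian matrices. Their signal is random and independent of $A$, and its amplitude distribution is restricted. Xu and Cho [24] also treat the weak threshold, with a modified matrix. Spatial coupling [8] uses a special matrix and knowledge of the signal distribution. Minimization of $\ell_p$ with $p<1$ can have a larger strong threshold [21], but this concerns global minimizers of a nonconvex problem. We know of no earlier efficient algorithm that has been proved to exceed $s_{\rm BP}(A)$ for all signals at an arbitrary ratio $m/N$.

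We answer the question for Gaussian matrices with the following **Hessian-guided thresholding pursuit (HGTP)** algorithm. Let $z_1^*\ge\dots\ge z_N^*$ be the ordered moduli of $z$, and let $\sigma_k(z)=\sum_{j>k}z_j^*$. The input is $(A,y,s)$. The parameters are $\gamma,\zeta,\xi,\nu\in(0,1)$ and an integer $r$. Ties are broken arbitrarily.

1. Put $k=\lfloor m-\zeta N/2\rfloor$. Find a solution $z$ of the linear program
$$\min\{\|z\|_1-\nu\sigma_k(z):\ Az=y\}\tag{2}$$
and a solution $(\lambda,w)$ of its dual
$$\max\Big\{\langle\lambda,y\rangle:\ |(A^T\lambda)_i|\le1-\nu w_i,\ \ 0\le w_i\le1,\ \ \sum_iw_i=N-k\Big\}.\tag{3}$$
2. Let $T$ index the $m+\lfloor\xi N\rfloor$ largest moduli of $u=A^T\lambda$. Let $V_1\subset\mathbb R^T$ be spanned by eigenvectors for the $\lceil3\xi N\rceil$ smallest eigenvalues of the reduced Hessian $A_T^TA_T$.
3. Let $V_2\subset V_1$ be spanned by eigenvectors for the $r$ smallest eigenvalues of the quadratic form $Q_w(v)=\sum_{i\in T}w_iv_i^2$ on $V_1$.
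4. Take a $\gamma$-net, with at most $(3/\gamma^2)^r$ points, of the ball of radius $1/\gamma$ in $V_2$. For each point $v$ of the net and each positive multiple $j\le N$ of $\lceil\gamma N\rceil$, let $\Lambda$ index the $s$ largest moduli of $z-\sqrt N z_j^*v$. Compute
$$x^\Lambda\in\arg\min\{\|x'_{\overline\Lambda}\|_1:\ Ax'=y\}.\tag{4}$$
5. Among $z$ and the vectors $x^\Lambda$, return a vector $\hat x$ with the smallest value of $\sigma_s$.

The objective in (2) is a sorted $\ell_1$ norm [2], and (4) is $\ell_1$ minimization with partially known support [20, 22]. The plan of following a nearly successful $\ell_1$ program by a second one comes from [15]. Spectral steps with data-dependent weights are used in phase retrieval [18]. Followed by a search in a subspace of bounded dimension, they are also used for multi-index models [5, 6].

Our contributions are as follows.

- For Gaussian matrices with $\alpha\le m/N\le1-\alpha$, with high probability, HGTP recovers all signals of sparsity up to $(1+\epsilon(\alpha))s_{\rm BP}(A)$. The recovery is stable under noise and sparsity defect (see Theorem 3.1). The comparison is with the true threshold of the given matrix, whose value is never needed.

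- We prove two properties of all Gaussian null vectors that are nearly extremal for the null space property at its threshold. Their large entries carry little energy (see Lemma 2.9). After normalization, at most $m-c\tau N$ of their entries exceed a fixed small level $\tau$ (see Lemma 2.10). Together these properties place the error of (2) close to $V_2$.

Section 2 contains the notations and the lemmas. Section 3 proves the main results, and Section 4 concludes.

## 2. Preliminaries

### 2.1. Notations

For $S\subset[N]$, $\overline S$ is its complement and $A_S$ is the corresponding column submatrix. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere, and $\mathbb R^S$ is the space of vectors supported on $S$. We put
$$n(x,t)=|\{i:|x_i|>t\}|,\qquad D_s(x)=\max_{|S|\le s}\big(\|x_S\|_1-\|x_{\overline S}\|_1\big),\qquad \Gamma_s(A)=\max_{0\ne h\in\ker A}\frac{D_s(h)}{\|h\|_1}.$$
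The function $D_s$ is $1$-Lipschitz for the $\ell_1$ norm.

A *Gaussian* matrix or vector has independent $N(0,1)$ entries. Throughout, $\alpha\in(0,1/2)$ is fixed, $\alpha N\le m\le(1-\alpha)N$, and $N$ is large. The letters $c,C$, with or without subscripts, denote positive constants that depend only on $\alpha$. They do not depend on the parameters $\gamma,\tau,\xi,\dots$ chosen later. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability exponentially small in $N$. The rate may depend on $\alpha$ and on those parameters.

### 2.2. Technical lemmas

We first recall four known results.

**Lemma 2.1** ([11, Theorem 4.5]). *BP recovers every $s$-sparse vector if and only if $\Gamma_s(A)<0$.*

**Lemma 2.2** ([12], [11, Chapters 8 and 9]). *Let $Y\in\mathbb R^{n\times p}$ and $g\in\mathbb R^n$ be Gaussian, and let $D\in\mathbb R^{n\times n}$ satisfy $\|D\|_2\le1$. Then*
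$$\mathbb E\|Y\|_2\le\sqrt n+\sqrt p,\qquad \mathbb E\min_{\|v\|_2=1}\|DYv\|_2\ge\mathbb E\|Dg\|_2-\sqrt p .$$
*An $L$-Lipschitz function of a Gaussian vector has variance at most $L^2$. It deviates from its mean by at least $t$ in a given direction with probability at most $e^{-t^2/(2L^2)}$.*

In particular, if $n,p\le N$, then $\|Y\|_2\le6\sqrt N$ with probability at least $1-e^{-8N}$.

**Lemma 2.3** ([16, Chapter 5]). *If $O$ is uniform on $SO(N)$ and $F$ is $1$-Lipschitz for the Frobenius norm, then $\mathbb P(|F(O)-\mathbb EF(O)|>t)\le2e^{-cNt^2}$.*

**Lemma 2.4** (Kashin [14]; see [1, Lecture 4]). *There is an absolute constant $c_K>0$ such that, for every $n$, some orthogonal matrix $U$ satisfies $\|v\|_1+\|Uv\|_1\ge c_K\sqrt n\|v\|_2$ for all $v\in\mathbb R^n$.*

The next lemma says that having $r$ unusually small eigenvalues is much less likely than having one. It will let us take union bounds over all supports and weights.

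**Lemma 2.5.** *Let $Y\in\mathbb R^{n\times p}$ be Gaussian, let $w\in[0,1]^n$, and put $W=\sum_iw_i$. The $r$-th smallest eigenvalue $\lambda_r$ of $Y^T{\rm diag}(w)Y$ satisfies*
$$\mathbb P\big(\sqrt{\lambda_r}\le\sqrt W-\sqrt p-1-t\big)\le e^{-rt^2/2}\qquad(t>0).$$

*Proof.* Put $D={\rm diag}(\sqrt{w_i})$ and $F=r^{-1}\sum_{j\le r}\sqrt{\lambda_j}$, so that $\sqrt{\lambda_1}\le F\le\sqrt{\lambda_r}$. The ordered singular values of a matrix form a $1$-Lipschitz vector-valued function for the Frobenius norm. Hence $F$ is $r^{-1/2}$-Lipschitz in $Y$. The variance bound in Lemma 2.2 gives $\mathbb E\|Dg\|_2\ge\sqrt W-1$, so $\mathbb EF\ge\sqrt W-1-\sqrt p$. The deviation bound finishes the proof. □

**Lemma 2.6.** *There is $c_0\in(0,1)$ such that for every $\xi\in(0,\alpha/4]$ there is $\omega\in(0,1/2)$ for which a Gaussian $A\in\mathbb R^{m\times N}$ has the following properties with probability at least $1-e^{-4N}$.*

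- (R1) $\|A\|_2\le6\sqrt N$.
- (R2) *Every nonzero $h\in\ker A$ satisfies $n(h,\omega\|h\|_2/\sqrt N)>m-\xi N$.*
- (R3) *Every $h\in\ker A$ satisfies $\|h\|_1\ge\sigma_{\lfloor2m/3\rfloor}(h)\ge c_0\sqrt N\|h\|_2$.*
- (R4) *Every $u$ in the row space of $A$ has fewer than $m+\xi N$ entries with $\big||u_i|-1\big|\le\omega$.*
- (R5) *For $|T|\le m+\xi N$, let $V(A,T)\subset\mathbb R^T$ be spanned by the eigenvectors of $A_T^TA_T$ with eigenvalue at most $\xi^2N/16$. Then $\dim V(A,T)\le3\xi N$.*

*Proof.* Property (R1) was noted above.

Suppose that (R1) holds and a unit vector $h$ violates (R2). Then $\|h_{\overline T}\|_2\le\omega$ for some $T$ of size $\lfloor m-\xi N\rfloor$. Thus $h$ is within $3\omega$ of a point $v$ in a fixed $\omega$-net of the unit sphere of $\mathbb R^T$, and $\|Av\|_2\le18\omega\sqrt N$. For fixed $v$, this has probability at most $(C\omega)^m$. The total probability is at most
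$$2^N(3/\omega)^{m-\xi N}(C\omega)^m\le(6C)^N\omega^{\xi N},$$
which is below $e^{-5N}$ for small $\omega$.

For (R3), apply (R2) with $\xi=\alpha/4$ and its constant $\omega_0$. After deleting $\lfloor2m/3\rfloor$ entries, at least $m/12$ entries still exceed $\omega_0\|h\|_2/\sqrt N$. We may therefore take $c_0=\alpha\omega_0/12$.

If (R4) fails, there are a set $T$ of size $m+j$, with $j=\lceil\xi N\rceil$, and a sign vector $\theta$ on $T$ within distance $\omega\|\theta\|_2$ of the row space of $A_T$. This row space is a uniform $m$-dimensional subspace of $\mathbb R^T$. For fixed $(T,\theta)$ the probability is thus, with independent chi-square variables,
$$\mathbb P\big(\chi_j^2\le\omega^2(\chi_j^2+\chi_m^2)\big)\le\mathbb E\exp\Big(\frac{\chi_m^2}4-\frac{1-\omega^2}{4\omega^2}\chi_j^2\Big)\le2^N\omega^j .$$
There are at most $3^N$ pairs $(T,\theta)$, so a small $\omega$ again suffices.

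For (R5), first let $|T_1|\le m-\xi N$, so that $\sqrt m-\sqrt{|T_1|}\ge\xi\sqrt N/2$. Apply Lemma 2.5 with $r=\lfloor\xi N/2\rfloor$ and $t=\xi\sqrt N/4-1$. Except with probability $2^Ne^{-c\xi^3N^2}$, every such $A_{T_1}^TA_{T_1}$ has at most $\xi N/2$ eigenvalues not exceeding $\xi^2N/16$. Any $T$ in (R5) is obtained from such a $T_1$ by adding at most $2\xi N+1$ indices. Eigenvalue interlacing gives (R5). □

We call a matrix satisfying (R1)–(R5) *regular*. If $A$ is regular, $h\in\ker A$ and $|T|\le m+\xi N$, then $\|Ah_T\|_2\le6\sqrt N\|h_{\overline T}\|_2$. Consequently
$${\rm dist}\big(h,V(A,T)\big)\le25\,\|h_{\overline T}\|_2/\xi.\tag{5}$$

We now turn to the null vectors that cause BP to fail near its threshold.

**Definition 2.7.** *A pair $(h,S)$, with $s=|S|$, is $\eta$-tight for $A$ if*
$$\Gamma_s(A)\le\eta,\qquad h\in\ker A,\qquad\|h\|_1=N,\qquad\|h_S\|_1-\|h_{\overline S}\|_1\ge-\eta N.$$

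An $\eta$-tight pair is also tight for every larger parameter.

**Lemma 2.8.** *Let $A$ be regular and let $(h,S)$ be $\eta$-tight, with $\eta$ sufficiently small in terms of $\alpha$. Then:*

- (a) $\|h\|_2\le\sqrt N/c_0$ *and* $s\ge c_1N$.
- (b) *At least $c_2N$ indices $i\notin S$ satisfy $1/4\le|h_i|\le C_2$.*
- (c) *At most $8\eta N$ indices $i\in S$ satisfy $|h_i|\le1/8$.*
- (d) *If $\eta\le\omega$, then $\|h_{\overline T}\|_1\le2\eta N/\omega$ for some $T$ with $|T|\le m+\xi N$.*

*Proof.* For $\eta\le0.1$, both $\|h_S\|_1$ and $\|h_{\overline S}\|_1$ are at least $0.45N$. Part (a) follows from (R3) and $\|h_S\|_1\le\sqrt s\|h\|_2$.

Put $C_2=10/c_0^2$. Entries below $1/4$ contribute at most $N/4$ to $\|h_{\overline S}\|_1$. Entries above $C_2$ contribute at most $\|h\|_2^2/C_2\le N/10$. This gives (b) with $c_2=1/(10C_2)$.

Exchanging $j$ indices from (c) with $j$ indices from (b) raises $\|h_S\|_1-\|h_{\overline S}\|_1$ by at least $j/4$. The increase cannot exceed $2\eta N$. This proves (c) when $\eta<c_2/10$.

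For (d), choose signs $\theta_i$ with $\theta_ih_i=|h_i|$. The convex function
$$v\mapsto\eta\|v\|_1+\|v_{\overline S}\|_1-\sum_{i\in S}\theta_iv_i$$
is nonnegative on $\ker A$ and vanishes at $0$. It therefore has a subgradient $u$ at $0$ that is orthogonal to $\ker A$. We have $|u_i+\theta_i|\le\eta$ on $S$ and $|u_i|\le1+\eta$ everywhere. The set $T=\{i:|u_i|\ge1-\omega\}$ contains $S$, and $|T|\le m+\xi N$ by (R4). Finally,
$$0=\langle u,h\rangle\le-(1-\eta)\|h_S\|_1+(1+\eta)\|h_{\overline S}\|_1-\omega\|h_{\overline T}\|_1\le2\eta N-\omega\|h_{\overline T}\|_1 .\qquad□$$

The last two lemmas are the core of the paper. The first rules out large peaks. A rotation could spread such peaks out and produce a much worse null space, which is too unlikely.

**Lemma 2.9.** *There is $M_0=M_0(\alpha)$ such that, for each fixed $M\ge M_0$, w.o.p. every $M^{-2}$-tight pair satisfies*
$$\sum_{i:\,|h_i|>M}h_i^2\le M^{-3/2}N.$$

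*Proof.* Put $\eta=M^{-2}$ and $K=\ker A$. Define
$$\Psi_s(K)=\max\{D_s(v)/\sqrt N:\ v\in K,\ \|v\|_2=1\}.$$
For a fixed subspace $K_0$, the map $O\mapsto\Psi_s(OK_0)$ is $1$-Lipschitz. For a fixed orthogonal $U$, both $K$ and $UK$ are uniformly distributed. Lemma 2.3 gives
$$\mathbb P\big(\Psi_s(UK)>\Psi_s(K)+t\big)\le4e^{-cNt^2}.$$

For each $\Omega\subset[N]$, fix a matrix $U_\Omega$ that acts on $\mathbb R^\Omega$ as in Lemma 2.4 and fixes the other coordinates. There are at most $(e/\kappa)^{\kappa N}$ sets of size $\kappa N$. A union bound shows that w.o.p.
$$\Psi_s(U_{P\cup I}K)\le\Psi_s(K)+C\sqrt{\kappa\log(e/\kappa)}+\eta,\qquad\kappa=|P|/N,\tag{6}$$
for all $s$, all nonempty $P\subset[N]$ and all intervals $I\subset[N]$. Assume this, and assume that $A$ is regular.

Let $(h,S)$ be $\eta$-tight. Put $P=\{i:|h_i|>M\}$ and $\beta=\|h_P\|_2^2/N\le c_0^{-2}$, and suppose that $\beta>M^{-3/2}$. Let $j=\lceil c'\beta N\rceil$, where $c'=c'(\alpha)$ is small enough that $2j\le s$. Some interval $I$ of length $j$ has $\|h_I\|_1\le2j$. For large $M$ we also have
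$$|P|\le\beta N/M^2\le j,\qquad \|h_P\|_1\le\beta N/M\le j.$$
Hence $\Omega=P\cup I$ satisfies $j\le|\Omega|\le2j$ and $\|h_\Omega\|_1\le3j$.

Obtain $S'$ from $S$ by deleting the $2j$ indices with the smallest $|h_i|$. These carry $\ell_1$ mass at most $2jN/s\le2j/c_1$. Testing $D_s$ with the set $S'\cup\Omega$ gives
$$\begin{aligned}D_s(U_\Omega h)&\ge\|(U_\Omega h)_\Omega\|_1-\|h_\Omega\|_1+\|h_{S'}\|_1-\|h_{\overline{S'}}\|_1\\&\ge c_K\sqrt{j\beta N}-6j-4j/c_1-\eta N .\end{aligned}$$
For small $c'$ and large $M$, the last expression is at least $c\beta N$, because $\eta\le\beta M^{-1/2}$. By Lemma 2.8(a), $\Psi_s(U_\Omega K)\ge c_0c\beta$.

On the other hand, $\Psi_s(K)\le\eta$. Since $\kappa\le\beta/M^2\le1$ and $\beta>M^{-3/2}$,
$$\kappa\log(e/\kappa)\le\beta^2M^{-1/2}\log(eM^{7/2}).$$
Dividing (6) by $\beta$ now gives a contradiction for large $M$. □

We record a consequence. Let $\xi$ be small and suppose that $h$ satisfies the conclusion of Lemma 2.9 with $M=\xi^{-5}$. Splitting its entries at level $M$ shows that, for every $T$,
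$$\|h_{\overline T}\|_1\le\xi^{12}N\quad\Longrightarrow\quad\|h_{\overline T}\|_2\le\xi^3\sqrt N.\tag{7}$$

By (R2) and Lemma 2.8(d), a tight vector has essentially $m$ nonzero entries. We next show that at least a constant multiple of $\tau N$ of them lie below the level $\tau$. It is important that the constant does not depend on $\tau$.

**Lemma 2.10.** *There is $c_*=c_*(\alpha)\in(0,1)$ such that for every $\tau\in(0,1/8]$ there is $\eta>0$ for which w.o.p. every $\eta$-tight pair satisfies*
$$n(h,\tau)\le m-c_*\tau N.$$

*Proof.* We use a multivalued map, as in Peierls-type counting arguments. Each offending matrix is sent to many matrices of comparable Gaussian density, and each image has few preimages.

The small constant $c_*$ is specified at the end. Put $\zeta=c_*\tau$ and $q=\lceil\zeta N\rceil$. Choose $\xi$ small in terms of $\zeta$, and take $\omega$ from Lemma 2.6. Then choose $\eta$ small in terms of all these numbers, and put $\eta'=2\eta/\omega$.

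Fix $s$. Let $\mathcal E$ be the set of regular matrices that have an $\eta$-tight pair $(h,S)$ with $|S|=s$ and a set $T$ such that
$$n(h,\tau)>m-\zeta N,\qquad|T|\le m+\xi N,\qquad\|h_{\overline T}\|_1\le\eta'N,\qquad\|h_{\overline T}\|_2\le\xi^3\sqrt N.\tag{8}$$
By Lemma 2.8(d), Lemma 2.9, (7) and a union bound over $s$, it suffices to prove $\mathbb P(\mathcal E)\le2e^{-q}$.

A *label* is a triple $(\theta,J,a)$, where $\theta\in\{0,\pm1\}^N$, the set $J\subset{\rm supp}(\theta)$ has $q$ elements, and $a\in[1/4,C_2]$ belongs to $1/4+(\tau/4)\mathbb Z$. There are at most $5C_2/\tau$ values of $a$, and hence at most $5^{N+1}C_2/\tau\le e^{4N}$ labels.

Let $\mathcal E(\theta,J,a)$ consist of the matrices in $\mathcal E$ that have a witness $(h,S,T)$ with $T={\rm supp}(\theta)$, with $\theta_ih_i=|h_i|$ on $T$, and with
$$j\notin S,\qquad a\le|h_j|\le a+\tau/4,\qquad|(A^TA\theta)_j|\le C_3N\qquad(j\in J).\tag{9}$$
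Here $C_3=72/\sqrt{c_2}$. All these sets are semialgebraic, hence measurable.

*Step 1: each matrix in $\mathcal E$ has many labels.* Take a witness and a corresponding sign vector $\theta$ with support $T$. Among the indices in Lemma 2.8(b), at most $4\eta'N\le c_2N/4$ lie outside $T$. Since $\|A^TA\theta\|_2\le36N^{3/2}$, at most $c_2N/4$ violate the last condition in (9).

By the pigeonhole principle, for some $a$ at least $c_4\tau N$ indices of $T$ satisfy (9), where $c_4=c_2/(10C_2)$. Any $q$ of them may serve as $J$. As $q\le2c_*\tau N$,
$$\sum_{(\theta,J,a)}\mathbb P\big(\mathcal E(\theta,J,a)\big)\ge\Big(\frac{c_4}{2c_*}\Big)^q\mathbb P(\mathcal E).\tag{10}$$

*Step 2: a linear change of the matrix.* For a label, put
$$L=I-\frac aN\theta_J\theta^T,\qquad b=\frac{aq}N.$$
For small $c_*$ we have $\zeta/4\le b\le1/2$. Then $\det L=1-b$ and $L^{-1}=I+(a'/N)\theta_J\theta^T$, where $a'=a/(1-b)\le2C_2$. For $A\in\mathcal E(\theta,J,a)$, (9) and (R1) give
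$$\|AL^{-1}\|_F^2-\|A\|_F^2=\frac{2a'}N\langle\theta_J,A^TA\theta\rangle+\frac{a'^2}{N^2}\|A\theta_J\|_2^2\|\theta\|_2^2\le(2a'C_3+36a'^2)q\le2C_5q,$$
where $C_5$ does not depend on $c_*$. The map $A\mapsto AL^{-1}$ is linear, with Jacobian $(1-b)^{-m}\ge1$. Hence the image $\mathcal E'(\theta,J,a)$ of $\mathcal E(\theta,J,a)$ satisfies
$$\mathbb P\big(\mathcal E(\theta,J,a)\big)\le e^{C_5q}\,\mathbb P\big(\mathcal E'(\theta,J,a)\big).\tag{11}$$

*Step 3: a regular image nearly determines $T$.* Fix a regular matrix $B$. Choose $g\in\ker B$ with $\|g\|_1=N$ that attains $\Gamma_s(B)$, and put $T_0=\{i:|g_i|>\omega\}$. These choices depend only on $B$. Since $\|g\|_2\ge\sqrt N$, (R2) gives $|T_0|>m-\xi N$.

Suppose that $B=AL^{-1}$, where $A\in\mathcal E(\theta,J,a)$ has witness $(h,S,T)$. Then $\ker B=L\ker A$. Put
$$\ell=\langle\theta,h\rangle/N\in[1-\eta',1],\qquad h'=Lh=h-a\ell\,\theta_J .$$
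By (9), each modulus on $J$ decreases by exactly $a\ell$, and $|h'_j|\le\tau/4+C_2\eta'\le\tau/2$ for $j\in J$. As $J\cap S=\emptyset$,
$$\|h'\|_1=(1-b\ell)N,\qquad D_s(h')\ge(b\ell-\eta)N .$$

Now write $g=Lf$ with $f\in\ker A$, and put $\ell'=|\langle\theta,f\rangle|/\|f\|_1\le1$. Then $\|g-f\|_1=b\ell'\|f\|_1$ and $D_s(f)\le\eta\|f\|_1$. Therefore
$$\frac{b\ell-\eta}{1-b\ell}\le\Gamma_s(B)=\frac{D_s(g)}{\|g\|_1}\le\frac{b\ell'+\eta}{1-b\ell'}.$$
Adding $1$ and clearing denominators gives $(1-\eta)(1-b\ell')\le(1+\eta)(1-b\ell)$. Thus $b(\ell-\ell')\le2\eta$.

Since $g_{\overline T}=f_{\overline T}$ and $\|f\|_1\le2N$, we obtain
$$\|g_{\overline T}\|_1\le(1-\ell')\|f\|_1\le2(\eta'+8\eta/\zeta)N\le\xi\omega N .$$
It follows that $|T_0\setminus T|\le\xi N$. The bounds on $|T|$ and $|T_0|$ then give $|T\triangle T_0|\le4\xi N$.

*Step 4: a regular image has few labels.* For each possible $T$, fix a $\xi^2\sqrt N$-net of the ball of radius $\sqrt N/c_0$ in $V(B,T)$. By (R5), it can be chosen with at most $(3/(c_0\xi^2))^{3\xi N}$ points. We have $h'\in\ker B$, $h'_{\overline T}=h_{\overline T}$ and $\|h'\|_2\le\sqrt N/c_0$. By (5) and (8), some net point $v$ satisfies $\|h'-v\|_2\le26\xi^2\sqrt N$. Hence the set
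$$X=\{i\in T:|h'_i-v_i|\ge\tau/4\}$$
has at most $(104\xi^2/\tau)^2N\le\xi N$ elements.

Given $B$, the number of possible quadruples $(a,T,v,X)$ is at most
$$\frac{5C_2}\tau\Big(\frac e{4\xi}\Big)^{4\xi N}\Big(\frac3{c_0\xi^2}\Big)^{3\xi N}\Big(\frac e\xi\Big)^{\xi N}\le2^q,$$
provided $\xi$ is small in terms of $\zeta$.

Each quadruple determines the set $Z=X\cup\{i\in T:|v_i|\le3\tau/4\}$. If $i\in T\setminus Z$, then $|h'_i|>\tau/2$. So $i\notin J$, and $\theta_i$ is the sign of $v_i$. Only the part of the label on $Z$ remains to be chosen.

If $i\in Z\setminus(X\cup J)$, then $|h_i|\le\tau$. By (8), the number of indices in $T$ with $|h_i|\le\tau$ is at most $(\zeta+\xi+\eta'/\tau)N$. Thus $|Z|\le q+\zeta N+3\xi N\le3q$. Each index in $Z$ has two possible signs and may or may not belong to $J$. Consequently $B$ lies in at most $2^q4^{3q}=128^q$ of the sets $\mathcal E'(\theta,J,a)$.

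*Step 5: conclusion.* Nonregular matrices have probability at most $e^{-4N}$, and there are at most $e^{4N}$ labels. Hence
$$\sum_{(\theta,J,a)}\mathbb P\big(\mathcal E'(\theta,J,a)\big)\le128^q+1 .$$
Together with (10) and (11), this yields
$$\mathbb P(\mathcal E)\le2\big(256\,e^{C_5}c_*/c_4\big)^q .$$
The right side is at most $2e^{-q}$ for a sufficiently small $c_*$ depending only on $\alpha$. □

## 3. Main results

We now prove the recovery guarantee. Corollary 3.2 then treats the noiseless setting for a wider class of matrices.

**Theorem 3.1.** *For every $\alpha\in(0,1/2)$ there are positive constants $\epsilon,\kappa,K,N_0$ and parameters $\gamma,\zeta,\xi,\nu,r$, all depending only on $\alpha$, with the following property. Let $A\in\mathbb R^{m\times N}$ have independent $N(0,1)$ entries, where $N\ge N_0$ and $\alpha\le m/N\le1-\alpha$. With probability at least $1-e^{-\kappa N}$, the output of HGTP on $(A,Ax+e,s)$ satisfies*
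$$\|\hat x-x\|_2\le K\,\frac{\sigma_s(x)+\|e\|_2}{\sqrt N}\tag{12}$$
*simultaneously for all $x\in\mathbb R^N$, all $e\in\mathbb R^m$, and all $s\ge1$ with $\Gamma_s(A)\le\epsilon$. This includes every*
$$s\le(1+\epsilon)\,s_{\rm BP}(A).$$

*Proof.* Let $s\le(1+\epsilon)s_{\rm BP}(A)$. By Lemma 2.1, the $s$ largest moduli of a null vector $h$ sum to at most $(1+\epsilon)\|h\|_1/2$. Thus $\Gamma_s(A)\le\epsilon$, which proves the last assertion.

We choose the parameters in the following order, each small in terms of the preceding ones. First take $\gamma$, then $\tau\le1/8$, and put $\zeta=c_*\tau$. Next take $\xi$, and let $\omega$ be given by Lemma 2.6. Finally take $\nu$, and put $\epsilon=\nu^2$. The integer $r$ is large in terms of $\zeta$.

*Step 1: properties of the matrix.* W.o.p. the matrix $A$ is regular. Moreover, w.o.p. all $2\nu$-tight pairs satisfy the conclusion of Lemma 2.10, and that of Lemma 2.9 for both $M=\tau^{-4/5}$ and $M=\xi^{-5}$. Lemma 2.5, applied to the smallest eigenvalue of $AA^T$, shows that w.o.p. $A$ has rank $m$ and $\|A^\dagger\|_2\le C/\sqrt N$.

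The kernel of the first $m+1$ columns is distributed as the span of a Gaussian vector. A standard normal variable $g$ satisfies
$$\mathbb P(|g|>1)<0.32,\qquad \mathbb E|g|\mathbf 1_{|g|>1}=e^{-1/2}\,\mathbb E|g|>0.6\,\mathbb E|g|.$$
By Chernoff's bound, w.o.p. $\Gamma_s(A)\ge1/5$ for all $s\ge m/3$. We may therefore assume $s<m/3$.

We need one more property. W.o.p., for every $T$ of size $m+\lfloor\xi N\rfloor$ and every $w\in[0,1]^T$ with $W=\sum_{i\in T}w_i\ge\zeta N/2$, the spaces $V_1,V_2$ built from $(T,w)$ satisfy
$${\rm dist}(v,V_2)^2\le\frac{288N}W\,Q_w(v)\qquad(v\in V_1).\tag{13}$$

To prove this, fix $T$ and put $p=\lceil3\xi N\rceil$. Almost surely $p>\dim\ker A_T$ and the positive eigenvalues of $A_T^TA_T$ are simple, so $V_1$ is well defined. By rotation invariance it is distributed as the range of a Gaussian matrix $Y\in\mathbb R^{|T|\times p}$.

Round $w$ down to a vector $w'$ of multiples of $\zeta/4$. Its sum satisfies $W'\ge W/2\ge\zeta N/4$, and there are at most $(5/\zeta)^N$ such vectors. For small $\xi$ we have $\sqrt p+1\le\sqrt{W'}/4$. Apply Lemma 2.5 with $t=\sqrt{W'}/4$. Except with probability $e^{-r\zeta N/128}$, the $r$-th smallest eigenvalue of $Y^T{\rm diag}(w')Y$ is at least $W'/4$.

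If also $\|Y\|_2\le6\sqrt N$, the min–max principle shows that the $r$-th smallest eigenvalue of $Q_w$ on the range of $Y$ is at least $W/(288N)$. This gives (13). The total failure probability is at most
$$2^N\big(e^{-8N}+(5/\zeta)^Ne^{-r\zeta N/128}\big),$$
which is exponentially small for large $r$.

The rest of the proof is deterministic. Until Step 6 we assume $e=0$. We show that one of the candidates $x'$ compared by the algorithm satisfies
$$\|x'-x\|_1\le K_1\sigma_s(x),\qquad K_1=\max(1/\epsilon,4/c_0).\tag{14}$$

*Step 2: the error of the first program is tight.* Let $S$ index the $s$ largest moduli of $x$, and put $h=z-x\in\ker A$. If $\sigma_s(x)\ge\epsilon\|h\|_1$, then $z$ satisfies (14). Otherwise, by homogeneity, we may assume
$$\|h\|_1=N,\qquad\|x_{\overline S}\|_1\le\epsilon N .$$

The number $\sigma_k(z)$ is the minimum of $\sum_iw_i|z_i|$ over $w\in[0,1]^N$ with sum $N-k$. Strong duality for (2) and (3) therefore gives
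$$u_iz_i=(1-\nu w_i)|z_i|\quad(i\in[N]),\qquad\sum_iw_i|z_i|=\sigma_k(z).\tag{15}$$
In particular,
$$u_ih_i\ge(1-\nu w_i)|h_i|-2|x_i|.\tag{16}$$
Summing (16) over $\overline S$ and using $\langle u,h\rangle=0$, we find
$$0\le\sum_{i\in S}(|h_i|+u_ih_i)\le\|h_S\|_1-\|h_{\overline S}\|_1+\nu\sum_{i\notin S}w_i|h_i|+2\epsilon N .$$
Hence $(h,S)$ is $2\nu$-tight. Since $\Gamma_s(A)\le\epsilon$, we also get
$$\sum_{i\in S}(|h_i|+u_ih_i)\le\nu\sum_{i\notin S}w_i|h_i|+3\nu^2N\le2\nu N.\tag{17}$$

*Step 3: the error is close to $V_1$.* By (16) and (17),
$$\sum_i(1-|u_i|)|h_i|\le4\nu N.$$
By (R4), $|u_i|<1-\omega$ outside the set $T$ selected by the algorithm. Therefore
$$\|h_{\overline T}\|_1\le4\nu N/\omega .\tag{18}$$
For small $\nu$, (7) applies. Since $V(A,T)\subset V_1$, inequality (5) provides $h^{(1)}\in V_1$ with
$$\|h-h^{(1)}\|_2\le25\xi^2\sqrt N.\tag{19}$$

*Step 4: the error is close to $V_2$.* Suppose that $|z_i|>2\tau$ and $|h_i|\le\tau$. Then either $i\in S$ and $|h_i|\le1/8$, or $i\notin S$ and $|x_i|>\tau$. Lemmas 2.10 and 2.8(c) give
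$$n(z,2\tau)\le m-\zeta N+16\nu N+\epsilon N/\tau\le k .$$
It follows that $w_i=0$ whenever $|z_i|>2\tau$. Otherwise some index $j$ with $|z_j|\le2\tau$ would have $w_j<1$, and moving weight from $i$ to $j$ would contradict the minimality in (15).

Put $W=\sum_{i\in T}w_i$. Then $W\ge|T|-k\ge\zeta N/2$. By (18),
$$\sum_{i\notin S}w_i|h_i|\le2\tau W+\epsilon N+4\nu N/\omega .$$
Since $|h_i|+u_ih_i\ge\nu w_i|h_i|$, the first inequality in (17) gives
$$\sum_{i\in S}w_i|h_i|\le\sum_{i\notin S}w_i|h_i|+3\nu N .$$
For small $\nu$, these bounds imply $\sum_iw_i|h_i|\le5\tau W$.

Split the entries of $h$ at $M=\tau^{-4/5}$. Lemma 2.9 and the bound $N\le2W/(c_*\tau)$ yield
$$Q_w(h)\le5M\tau W+M^{-3/2}N\le(5+2/c_*)\,\tau^{1/5}W .$$
By (19), $Q_w(h^{(1)})\le2Q_w(h)+1250\xi^4N\le C\tau^{1/5}W$. Now (13) gives
$${\rm dist}(h,V_2)\le\big(C\tau^{1/10}+25\xi^2\big)\sqrt N\le\gamma\sqrt N.\tag{20}$$

*Step 5: hard thresholding finds almost all of the support.* By Lemma 2.8(b), at least $(c_2-8\epsilon)N\ge c_2N/2$ moduli of $z$ lie in $[1/8,C_2+1]$. They occupy consecutive positions in the sequence $z^*$. If $\gamma\le c_2/4$, one of the values $z_j^*$ tried by the algorithm lies in this interval.

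If also $\gamma\le c_0/8$, the projection of $h/(\sqrt Nz_j^*)$ onto $V_2$ has norm at most $1/\gamma$. By (20), some net point $v$ then gives a vector $\tilde x=z-\sqrt Nz_j^*v$ with
$$\|\tilde x-x\|_2\le(C_2+2)\gamma\sqrt N.\tag{21}$$

Next, most entries of $x_S$ are large. If $i\in S$ and $|x_i|\le1/8<|h_i|$, then $z_i$ has the sign of $h_i$. By (15), this index contributes more than $1/8$ to the left side of (17). There are thus at most $16\nu N$ such indices. With Lemma 2.8(c), all but $32\nu N$ indices of $S$ satisfy $|x_i|>1/8$. In addition, all but $32\epsilon N$ indices outside $S$ satisfy $|x_i|\le1/32$.

Let $G=\{i:|\tilde x_i|>1/16\}$. These two facts and (21) imply $|G\triangle S|\le C\gamma^2N$. The set $\Lambda$ obtained from $\tilde x$ has size $|S|$, and it either contains $G$ or is contained in $G$. For small $\gamma$ we conclude that
$$|S\setminus\Lambda|\le2|G\triangle S|\le c_0^2N/4 .$$

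Put $f=x^\Lambda-x\in\ker A$. The inequality $\|x^\Lambda_{\overline\Lambda}\|_1\le\|x_{\overline\Lambda}\|_1$ implies
$$\|f_{\overline{S\cup\Lambda}}\|_1\le\|f_{S\setminus\Lambda}\|_1+2\sigma_s(x)\le\tfrac12c_0\sqrt N\|f\|_2+2\sigma_s(x).$$
Since $|S\cup\Lambda|\le2m/3$, the left side is at least $c_0\sqrt N\|f\|_2$ by (R3). Hence $\|f\|_1\le\sqrt N\|f\|_2\le4\sigma_s(x)/c_0$, which proves (14).

*Step 6: selection and noise.* By (14), the output satisfies $\sigma_s(\hat x)\le(K_1+1)\sigma_s(x)$. As $\hat x-x\in\ker A$, (R3) gives
$$c_0\sqrt N\|\hat x-x\|_2\le\sigma_{2s}(\hat x-x)\le\sigma_s(\hat x)+\sigma_s(x)\le(K_1+2)\sigma_s(x).$$
This is (12) for $e=0$.

In general, $y=A(x+A^\dagger e)$. We apply the noiseless bound to $x+A^\dagger e$ and use
$$\|A^\dagger e\|_2\le C\|e\|_2/\sqrt N,\qquad\sigma_s(x+A^\dagger e)\le\sigma_s(x)+C\|e\|_2 .$$
This completes the proof. □

**Corollary 3.2.** *Let $\alpha\le m/N\le1-\alpha$, and let $A_0\in\mathbb R^{m\times N}$ be a random matrix of rank $m$ whose kernel is uniformly distributed. After a random left multiplication of $A_0$ and $y$, w.o.p. HGTP recovers every $s$-sparse $x$ exactly from $y=A_0x$, for all $s\le(1+\epsilon)s_{\rm BP}(A_0)$. Moreover, w.o.p. $s_{\rm BP}(A_0)\ge cN$, so the gain over BP is proportional to $N$.*

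*Proof.* Take a uniform orthogonal $O\in\mathbb R^{m\times m}$ and a Gaussian $G\in\mathbb R^{m\times N}$, independent of each other and of $A_0$. The matrix $O(A_0A_0^T)^{-1/2}A_0$ is uniform among matrices with orthonormal rows. The two polar factors of a Gaussian matrix are independent, and the orthonormal factor is uniform. Hence
$$A=(GG^T)^{1/2}O(A_0A_0^T)^{-1/2}A_0$$
is Gaussian. It has the same kernel as $A_0$, so Theorem 3.1 gives the first claim.

By (R3), every null vector satisfies $\|h_S\|_1\le\sqrt{|S|/N}\,\|h\|_1/c_0$. Thus $\Gamma_s(A)<0$ for $s<c_0^2N/4$, and Lemma 2.1 gives the second claim. □

**Remark 3.3.** The guarantee in [23] can hold only when $m>0.7N$ and $s\le s_{\rm BP}(A)$. Theorem 3.1 passes both limits, with a different algorithm and for Gaussian matrices. In contrast with [15], the signal may be chosen after seeing $A$ and may have any amplitudes.

Corollary 3.2 also applies to error correction in the sense of Candès and Tao [4], by taking $\ker A_0$ to be the range of a Gaussian coding matrix. At every fixed rate in $(0,1)$, HGTP corrects a strictly larger fraction of adversarial errors than $\ell_1$ decoding.

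**Remark 3.4.** Besides the pair (2)–(3), HGTP solves two symmetric eigenvalue problems and at most $\gamma^{-1}(3/\gamma^2)^r$ linear programs. All have dimension $O(N)$, and we assume that they are solved exactly, as is customary for BP. The number of programs is independent of $N$ and of the signal. Our proof makes this number very large and $\epsilon$ very small, so we make no claim about practical performance.

## 4. Conclusion

For Gaussian matrices at any fixed undersampling ratio, the strong threshold of basis pursuit is not the limit of efficient uniform recovery. Just beyond that threshold, the error of a slightly perturbed $\ell_1$ program is a nearly extremal null vector. Its structure confines it, up to a small relative error, to a subspace of bounded dimension that can be computed from a reduced Hessian and the dual weights. Hard thresholding along this subspace then identifies almost all of the support.

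We have not determined the largest possible gain, and our argument gives no gain that is uniform as $m/N\to0$. It also remains open whether the linear programs can be replaced by Newton-type thresholding iterations alone.

## References

[1] K. Ball, *An elementary introduction to modern convex geometry*, in Flavors of Geometry, MSRI Publ. **31**, Cambridge Univ. Press, 1997, 1–58.

[2] M. Bogdan, E. van den Berg, C. Sabatti, W. Su, E. J. Candès, *SLOPE—adaptive variable selection via convex optimization*, Ann. Appl. Stat. **9** (2015), 1103–1140.

[3] T. T. Cai, A. Zhang, *Sparse representation of a polytope and recovery of sparse signals and low-rank matrices*, IEEE Trans. Inf. Theory **60** (2014), 122–132.

[4] E. J. Candès, T. Tao, *Decoding by linear programming*, IEEE Trans. Inf. Theory **51** (2005), 4203–4215.

[5] S. Chen, A. R. Klivans, R. Meka, *Learning deep ReLU networks is fixed-parameter tractable*, in Proc. 62nd IEEE Symp. Foundations of Computer Science, 2021.

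[6] I. Diakonikolas, G. Iakovidis, D. M. Kane, L. Ren, *Algorithms and SQ lower bounds for robustly learning real-valued multi-index models*, arXiv:2505.21475.

[7] D. L. Donoho, *High-dimensional centrally symmetric polytopes with neighborliness proportional to dimension*, Discrete Comput. Geom. **35** (2006), 617–652.

[8] D. L. Donoho, A. Javanmard, A. Montanari, *Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing*, IEEE Trans. Inf. Theory **59** (2013), 7434–7464.

[9] C. Dwork, F. McSherry, K. Talwar, *The price of privacy and the limits of LP decoding*, in Proc. 39th ACM Symp. Theory of Computing, 2007, 85–94.

[10] S. Foucart, *Hard thresholding pursuit: an algorithm for compressive sensing*, SIAM J. Numer. Anal. **49** (2011), 2543–2563.

[11] S. Foucart, H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

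[12] Y. Gordon, *Some inequalities for Gaussian processes and applications*, Israel J. Math. **50** (1985), 265–289.

[13] S. Karmalkar, E. Price, *Compressed sensing with adversarial sparse noise via L1 regression*, arXiv:1809.08055.

[14] B. S. Kashin, *Diameters of some finite-dimensional sets and classes of smooth functions*, Izv. Akad. Nauk SSSR Ser. Mat. **41** (1977), 334–351.

[15] M. A. Khajehnejad, W. Xu, A. S. Avestimehr, B. Hassibi, *Improving the thresholds of sparse recovery: an analysis of a two-step reweighted basis pursuit algorithm*, arXiv:1111.1396.

[16] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge Univ. Press, 2019.

[17] N. Meng, Y.-B. Zhao, *Newton-step-based hard thresholding algorithms for sparse signal recovery*, IEEE Trans. Signal Process. **68** (2020), 6594–6606.

[18] M. Mondelli, A. Montanari, *Fundamental limits of weak recovery with applications to phase retrieval*, Found. Comput. Math. **19** (2019), 703–773.

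[19] M. Stojnic, *Various thresholds for $\ell_1$-optimization in compressed sensing*, arXiv:0907.3666.

[20] N. Vaswani, W. Lu, *Modified-CS: modifying compressive sensing for problems with partially known support*, IEEE Trans. Signal Process. **58** (2010), 4595–4607.

[21] M. Wang, W. Xu, A. Tang, *On the performance of sparse recovery via $\ell_p$-minimization $(0\le p\le1)$*, IEEE Trans. Inf. Theory **57** (2011), 7255–7278.

[22] Y. Wang, W. Yin, *Sparse signal reconstruction via iterative support detection*, SIAM J. Imaging Sci. **3** (2010), 462–491.

[23] L.-J. Xie, J.-P. Wang, *Convergence analysis for support recovery with quasi-Newton hard thresholding-based algorithm*, Filomat **39** (2025), 5109–5120.

[24] W. Xu, M. Cho, *Universally elevating the phase transition performance of compressed sensing: non-isometric matrices are not necessarily bad matrices*, arXiv:1307.4502.
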